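# On Tkachenko bounds for the rotating Gross–Pitaevskii energy functional in a planar harmonic trap: spectral gap, excitation frequencies and limits of preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of preconditioned Riemannian gradient methods (P-RG) for the rotating Gross–Pitaevskii energy is known in terms of the spectral gap of the Hessian beyond the symmetry directions. We bound this gap, and the eigenvalues that follow it, for the planar harmonic trap with cubic interaction $\eta>0$ and rotation frequency $0<\Omega<1$. Let $N$ be the Feynman vortex number, $m$ the Thomas–Fermi chemical potential, and $\kappa=\min\{m,\Omega\}$. For every ground state and $1\le j\le cN/\log^4(\mathrm e+m/\Omega)$, the $j$-th eigenvalue of the constrained Hessian is at most $C\kappa(j/N)^2$, and the $j$-th Bogoliubov frequency is at most $C\min\{\sqrt{\kappa m}\,j/N,\ \Omega\sqrt{j/N}\}$. The constants are absolute. These are the orders that Tkachenko's theory predicts for a perfect vortex lattice, but we assume neither a lattice nor any nondegeneracy. Every local minimizer obeys the eigenvalue bound with $\kappa=m$ for $j\le cN$. At fixed $\Omega$ and large $\eta$, the ground state gap is therefore $O(1/\eta)$, and every complex-linear preconditioner has condition number at least of order $\eta^{3/2}$, even after a fixed number of modes is removed. We do not prove matching lower bounds on the spectrum.

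## 1. Introduction

A rotating Bose–Einstein condensate carries its angular momentum in quantized vortices. When there are many of them, they form an array whose slow shear oscillations were predicted by Tkachenko [24] and observed in [4]. In mean-field theory [2], the ground state in a planar harmonic trap minimizes

$$
E(\phi)=\frac12\int_{\mathbb R^2}\Big(\frac12|\nabla\phi|^2+\frac12|x|^2|\phi|^2-\Omega\,\bar\phi\,\mathcal L_z\phi+\frac\eta2|\phi|^4\Big)dx
\quad\text{on}\quad \mathcal M=\{\|\phi\|_{L^2}=1\}.
$$

Here $\mathcal L_z=-i\,x^\perp\!\cdot\nabla$, $x^\perp=(-x_2,x_1)$, $\eta>0$ and $0<\Omega<1$. We use the two numbers

$$
m=\sqrt{\frac{(1-\Omega^2)\eta}{\pi}},\qquad N=2\Omega\sqrt{\frac{\eta}{\pi(1-\Omega^2)}} .
$$

The first is the Thomas–Fermi chemical potential. The second is the number of vortices that Feynman's rule assigns to the Thomas–Fermi disk $|x|<\sqrt{N/\Omega}$.

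Minimizers are commonly computed by Sobolev gradient methods and their accelerated versions [1, 6, 14]. For the rotating problem, Henning and Yadav [15] obtained a local rate for one such method. Feng and Tang [10] treated general preconditioners under a Morse–Bott condition, which says that the kernel of the Hessian consists of phase shifts and rotations only. Their rates depend on a ratio $\mu/L$ of spectral bounds for the preconditioned Hessian. Feng, Henning and Tang [9] proved the sharp rate $(L-\mu)/(L+\mu)$ and showed that a Morse–Bott condition characterizes linear convergence. The spectral gap also enters the mesh size conditions of [13].

These results leave the size of the gap undetermined, and the question of which parameters govern convergence in applications is recalled in the introduction of [9]. In the experiment of [10], with $\Omega=0.9$ and $\eta=500$, the gap is about $2\times10^{-4}$. Each standard preconditioner tested there needs more than $10^5$ steps.

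The physics literature suggests an explanation. For a perfect lattice, elasticity theory gives a soft branch of excitations [3, 22, 23, 24], whose softness has been traced to magnetic translations and area-preserving deformations [7, 25]. The rigorous studies [12, 21] of such spectra concern periodic lattices in or near the lowest Landau level. Crystallization and static elastic deformation under rapid rotation are studied in [26]. We know of no earlier proof of Tkachenko's scaling for the spectrum of a trapped minimizer.

**Contribution.** We prove that every ground state has a soft branch lying below Tkachenko's dispersion law, up to an absolute constant, for mode numbers $j\le cN/\log^4(\mathrm e+m/\Omega)$. The estimate covers both the lowest Landau level regime $m\ll\Omega$ and the Thomas–Fermi regime $m\gg\Omega$. A version with a larger constant in the second regime, namely $m$ in place of $\Omega$, holds for the Hessian at every local minimizer. We deduce quantitative limits on all complex-linear preconditioners and on the shifted Hessian preconditioner of [10].

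The test functions are area-preserving deformations of the condensate. The main difficulty occurs when $m\gg\Omega$. A direct deformation then costs the kinetic energy of the vortices, which exceeds the predicted shear modulus by a factor $\log(m/\Omega)$. We show that energy minimality forces this logarithmic part to be homogeneous in space and isotropic in frequency. A correction of the phase then cancels it. The argument never locates the vortices.

Section 2 fixes the setting, and Section 3 recalls the P-RG. Section 4 states and proves the results. Section 5 compares them with the data of [10], and Section 6 concludes.

## 2. Preliminaries

### 2.1 Problem settings and notations

We work in $\{v\in H^1(\mathbb R^2,\mathbb C):|x|v\in L^2\}$, with the real inner product $(v,w)=\operatorname{Re}\int v\bar w$ and the $L^2$ norm $\|\cdot\|$. The letters $c,C$ denote positive absolute constants, and $\asymp$ and $O(\cdot)$ refer to such constants. The disk of radius $r$ about the origin is $B_r$.

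Let $\mathcal H_\phi=-\frac12\Delta+\frac12|x|^2-\Omega\mathcal L_z+\eta|\phi|^2$. A stationary state is a solution $\phi\in\mathcal M$ of $\mathcal H_\phi\phi=\lambda\phi$. It is a Schwartz function. Its constrained Hessian is

$$
\mathcal Av=(E''(\phi)-\lambda)v=(\mathcal H_\phi-\lambda)v+2\eta\operatorname{Re}(\bar\phi v)\,\phi .
$$

We call $\phi$ *stable* if $\mathcal A\ge0$ on $T_\phi\mathcal M=\{v:(v,\phi)=0\}$. Every local minimizer is stable. Let $\lambda=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $E''(\phi)$ on $T_\phi\mathcal M$. When rotational symmetry is broken, $\lambda_2=\lambda$, and the Morse–Bott condition of [10] reads $\lambda_3>\lambda$.

To define the Bogoliubov frequencies, put $H=\mathcal H_\phi+\eta|\phi|^2-\lambda$ and

$$
\mathbb A=\begin{pmatrix}H&\eta\phi^2\\ \eta\bar\phi^2&\bar H\end{pmatrix},\qquad 
\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad 
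\mathbb Y=\Big\{(z_1,z_2):\int\bar\phi z_1=\int\phi z_2=0\Big\}.
$$

Stability gives $\mathbb A\ge0$ on $\mathbb Y$. We set

$$
\omega_j=\inf_{\mathcal Z}\ \max_{z\in\mathcal Z\setminus\{0\}}\frac{\langle z,\mathbb Az\rangle}{\langle z,\sigma z\rangle}, \tag{2.1}
$$

where $\mathcal Z$ ranges over the $j$-dimensional complex subspaces of $\mathbb Y$ on which $\sigma$ is positive definite. With $\mathbb A+\varepsilon$ in place of $\mathbb A$, this is the min–max formula for the positive eigenvalues of $\sigma(\mathbb A+\varepsilon)$ compressed to $\mathbb Y$. Letting $\varepsilon\downarrow0$ identifies the $\omega_j$ with the nonnegative eigenvalues of the Bogoliubov–de Gennes system.

Our results hold in each of two settings, where $c_0$ is a small absolute constant.

- **(A1)** The state $\phi$ is stable, $\kappa=m$, and $1\le j\le c_0N$.
- **(A2)** The state $\phi$ is a ground state, $\kappa=\min\{m,\Omega\}$, and $1\le j\le c_0N/\log^4(\mathrm e+m/\Omega)$.

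### 2.2 Properties of the problem

We rescale by $\psi(x)=\sqrt{\eta/m}\,\phi(x/\sqrt{2\Omega})$ and write

$$
b=\frac m\Omega,\quad \hat\lambda=\frac\lambda\Omega,\quad R=\sqrt{2N},\quad U=\frac{|x|^2}{R^2},\quad p=(1-U)_+,\quad \rho=|\psi|^2,\quad D=\nabla-\frac i2x^\perp .
$$

Then $\int\rho=\int p=\pi N$ and $[D_1,D_2]=-i$. The energy becomes a positive multiple of $\mathcal E$, where

$$
\mathcal E(\psi)=\int|D\psi|^2+bU\rho+\frac b2\rho^2,\qquad -D^2\psi+b(U+\rho)\psi=\hat\lambda\psi. \tag{2.2}
$$

The operator $\mathcal A/\Omega$ corresponds to the quadratic form

$$
Q(v)=\int|Dv|^2+(bU+b\rho-\hat\lambda)|v|^2+2b(\operatorname{Re}\bar\psi v)^2 .
$$

In particular,

$$
Q(iv)-Q(v)=2b\int(\operatorname{Im}\bar\psi v)^2-(\operatorname{Re}\bar\psi v)^2. \tag{2.3}
$$

The function $\psi$ is an unconstrained critical point of $\mathcal F=\mathcal E-\hat\lambda\|\cdot\|^2$. Every smooth curve with $\psi_0=\psi$ therefore satisfies

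$$
\mathcal F(\psi_t)=\mathcal F(\psi)+t^2Q(\dot\psi_0)+O(t^3). \tag{2.4}
$$

With $\mathcal E_{\rm TF}=b\int(Up+p^2/2)$, completing the square gives

$$
\mathcal E(\psi)-\mathcal E_{\rm TF}=\|D\psi\|^2+\frac b2\|\rho-p\|^2+b\int(U-1)_+\rho . \tag{2.5}
$$

The operator $D_+=D_1+iD_2=2\partial_{\bar z}+z/2$ satisfies $D_+^*D_+=-D^2-1$. It has the right inverse

$$
\mathcal Kf(z)=\int\frac{e^{-|z|^2/4-|y|^2/4+z\bar y/2}}{2\pi(z-y)}f(y)\,dy .
$$

The modulus of this kernel is $K(z-y)$, where $K(x)=e^{-|x|^2/4}/(2\pi|x|)$.

For real $\chi\in C_c^\infty$, put $X=\nabla^\perp\chi$ and $T=X\cdot D+i\chi$. This is the Kostant–Souriau prequantization of $\chi$ [17]. The group $e^{tT}$ composes a function with the area-preserving flow of $X$ and multiplies it by a phase. The term $i\chi$ cancels the curvature term in the commutator with $D$, so that

$$
[D,T]=MD,\qquad M_{ll'}=\partial_lX_{l'} . \tag{2.6}
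$$

We need two a priori estimates. Below, $b_0$ is a large absolute constant, and for $b\ge b_0$ we write $\Lambda=\frac12\log b$.

**Proposition 2.1.** *Let $\psi$ be stable and $N\ge2$. Then*

$$
1\le\hat\lambda\le1+3b,\qquad \|D\psi\|^2\le\pi N(1+3b),\qquad \int U\rho\le3\pi N,\qquad \rho\le C .
$$

*If $b\le1$, then also $|D_+\psi|\le Cb$ in $B_{5R}$.*

*Proof.* See Appendix A. ∎

**Proposition 2.2.** *If $\psi$ is a ground state, $b\ge b_0$ and $N\ge\Lambda$, then $\mathcal E(\psi)-\mathcal E_{\rm TF}\le\Lambda\int p+CN$.*

*Proof.* See Appendix B. ∎

## 3. Preconditioned Riemannian gradient methods

The P-RG is the iteration

$$
\phi^{n+1}=\frac{\phi^n-\tau_n\nabla^{\mathcal R}_{\mathcal P}E(\phi^n)}{\|\phi^n-\tau_n\nabla^{\mathcal R}_{\mathcal P}E(\phi^n)\|},
$$

where the Riemannian gradient is taken in the metric of a preconditioner. Let $\mathcal P$ be the preconditioner at the state $\phi$. We assume that it is symmetric, bounded and coercive on $T_\phi\mathcal M$, and write $\|v\|_{\mathcal P}^2=\langle\mathcal Pv,v\rangle$.

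Define $\mathcal G$ on $T_\phi\mathcal M$ by $\langle\mathcal P\mathcal Gv,w\rangle=\langle\mathcal Av,w\rangle$. The linearization of one step at $\phi$ is $I-\tau_n\mathcal G$; see [10, Lemma 4.4]. As in [10], $L$ is the supremum of $\langle\mathcal Av,v\rangle/\|v\|_{\mathcal P}^2$ on $T_\phi\mathcal M$. The number $\mu$ is the infimum of the same quotient over tangent vectors orthogonal to $i\phi$ and $i\mathcal L_z\phi$.

We consider two classes of preconditioners.

- *Complex-linear preconditioners*, for which $\|iv\|_{\mathcal P}=\|v\|_{\mathcal P}$. They include the Sobolev metrics of [6, 14, 15], with arbitrary shifts.
- The *shifted Hessian* $\mathcal P=\mathcal A+\sigma_0$ of [10], with $\sigma_0>0$.

## 4. Spectral analysis

### 4.1 Main results

**Theorem 4.1.** *Under (A1) or (A2),*

$$
0\le\lambda_j-\lambda\le C\kappa\Big(\frac jN\Big)^2 .
$$

The factor $j^2$ is the growth of the eigenvalues of a planar fourth-order operator, although $E''(\phi)$ has order two.

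**Theorem 4.2.** *Under (A1), $\omega_j\le Cm\,j/N$. Under (A2),*

$$
\omega_j\le C\min\Big\{\sqrt{\kappa m}\,\frac jN,\ \ \Omega\sqrt{\frac jN}\Big\}.
$$

The $j$-th mode of the cloud has wave number $k\asymp\sqrt{\Omega j/N}$. The second entry of the minimum is thus Tkachenko's linear law $\omega\asymp\sqrt\Omega\,k$ [24]. The first is the quadratic law predicted for a compressible lattice [3, 22, 23].

**Theorem 4.3.** *Assume (A1) or (A2). Put*

$$
\delta_j=\frac{C\kappa j^2}{mN^2}\ \text{ if }\mathcal P\text{ is complex-linear},\qquad 
\delta_j=\frac{C\kappa j^2}{\sigma_0N^2}\ \text{ if }\mathcal P=\mathcal A+\sigma_0 .
$$

*Every subspace of $T_\phi\mathcal M$ of codimension less than $j$ contains a vector $v\neq0$ with the following properties.*

1. *$\langle\mathcal Av,v\rangle\le\delta_jL\|v\|_{\mathcal P}^2$. In particular, $\mu/L\le\delta_3$ whenever $j=3$ is allowed.*
2. *For all step sizes $\tau_k\in[0,2/L]$, we have $\big\|\prod_{k<n}(I-\tau_k\mathcal G)v\big\|_{\mathcal P}\ge(1-2n\delta_j)\|v\|_{\mathcal P}$.*
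3. *If $f$ is a real polynomial of degree $n$ with $f(0)=1$ and $|f|\le1$ on $[0,L]$, then $\|f(\mathcal G)v\|_{\mathcal P}\ge(1-2n^2\delta_j)\|v\|_{\mathcal P}$.*

Inserting the definitions of $m$ and $N$ gives the following rates.

**Corollary 4.1.** *Fix $j$. For ground states and any complex-linear preconditioner, the following bounds hold, with constants depending only on $j$ and the fixed parameter.*

| Limit | $\lambda_j-\lambda$ | $\omega_j$ | $\mu/L$ |
|---|---|---|---|
| $\Omega$ fixed, $\eta\to\infty$ | $O(\eta^{-1})$ | $O(\eta^{-1/4})$ | $O(\eta^{-3/2})$ |
| $\eta$ fixed, $\Omega\to1$ | $O((1-\Omega)^{3/2})$ | $O(1-\Omega)$ | $O(1-\Omega)$ |

In the first limit, the linearized P-RG with steps in $[0,2/L]$ needs at least of order $\eta^{3/2}$ steps to halve the worst-case error. A polynomial acceleration as in item 3 needs at least of order $\eta^{3/4}$ steps. For the shifted Hessian, a rate independent of $\eta$ requires $\sigma_0=O(1/\eta)$. This gives a necessary condition for the choice of $\sigma_0$ discussed in [10, Remark 4.1].

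**Remark 4.1.** When $m/\Omega\ge b_0$, all test functions used under (A2) are supported in the Thomas–Fermi disk. The three theorems then hold, with the same proofs, for the Dirichlet problem on any bounded domain containing that disk.

### 4.2 Technical lemmas

Lemmas 4.1 and 4.2 treat (A1). Lemmas 4.3–4.7 treat ground states with $b\ge b_0$.

Fix a nonzero $\chi_0\in C_c^\infty((-\frac18,\frac18)^2)$ with $0\le\chi_0\le1$. For disjoint squares $\square_\nu$ of side $\ell$ and centers $x_\nu$, let $\chi_\nu=\chi_0((x-x_\nu)/\ell)$. For a real vector $\alpha$, let $\chi_\alpha=\sum\alpha_\nu\chi_\nu$. The constant $\ell_0$ is large and absolute.

**Lemma 4.1.** *Suppose that $\int\chi_\nu^2\rho\ge c\ell^2$ for every $\nu$. Let $v_\alpha=i\chi_\alpha\psi+r_\alpha$ be linear in $\alpha$, with $\rho\le C$ on the squares and on the supports of the $r_\alpha$. If $\|r_\alpha\|\le\delta\ell|\alpha|$, where $\delta$ is small in terms of these two constants, then*

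$$
\|v_\alpha\|\asymp\ell|\alpha|,\qquad Q(iv_\alpha)-Q(v_\alpha)\asymp b\|v_\alpha\|^2 .
$$

*Proof.* The Cauchy–Schwarz inequality gives $\int\chi_\nu^2\rho^2\ge c\ell^2$. Hence $\|\chi_\alpha\psi\|\asymp\|\chi_\alpha\rho\|\asymp\ell|\alpha|$. Moreover, $\|\bar\psi v_\alpha-i\chi_\alpha\rho\|\le C\delta\ell|\alpha|$. Now apply (2.3). ∎

**Lemma 4.2.** *Let $\psi$ be stable, $\ell_0\le\ell\le R/10$ and $\hat\kappa=b$. There is a real space $\mathcal W$ such that*

$$
\dim\mathcal W\ge cN/\ell^2,\qquad Q(v)\le C\hat\kappa\,\ell^{-4}\|v\|^2,\qquad Q(iv)-Q(v)\asymp b\|v\|^2\quad(v\in\mathcal W). \tag{4.1}
$$

*Proof.* By Proposition 2.1, $B_{3R}$ carries at least two thirds of the mass. Consider the squares of a grid of side $\ell$ that meet $B_{3R}$. They lie in $B_{5R}$, and there are at most $CN/\ell^2$ of them. Averaging over the position of the grid, we may assume that $\sum_\nu\int\chi_\nu^2\rho\ge cN$. Each term is at most $C\ell^2$, so at least $cN/\ell^2$ terms exceed $c\ell^2$. By Markov's inequality we can keep half of these squares and also require

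$$
\int_{\square_\nu}|D\psi|^2\le C(1+b)\ell^2 .
$$

Let $X,T$ correspond to $\chi_\alpha$, and put $P_1=[D_+,T]$ and $P_2=[P_1,T]$. By (2.6),

$$
[Y\cdot D,T]=(Y\cdot\nabla X-X\cdot\nabla Y)\cdot D
$$

for every complex vector field $Y$. Thus, on $\square_\nu$ and for $k=1,2$,

$$
|P_kf|\le C|\alpha_\nu|^k\ell^{-2k}|Df|,\qquad |(X\cdot\nabla)^kU|\le C|\alpha_\nu|^k\ell^{-2k}.
$$

Apply (2.4) to $e^{tT}(\psi+tw)$. Since $e^{tT}$ preserves the $L^2$ and $L^4$ norms, we obtain

$$
\begin{aligned}
Q(T\psi+w)={}&\|P_1\psi+D_+w\|^2+(D_+\psi,\ P_2\psi+2P_1w)+\frac b2\int\rho\,(X\cdot\nabla)^2U\\
&-2b\int(X\cdot\nabla U)\operatorname{Re}\bar\psi w+\int(bU+b\rho+1-\hat\lambda)|w|^2+2b\int(\operatorname{Re}\bar\psi w)^2 .
\end{aligned}\tag{4.2}
$$

*The case $b\le1$.* Take $w=-\mathcal KP_1\psi$, which removes the first term of (4.2). The function $P_1\psi$ is supported in $B_{5R}$, and $K$ is integrable with Gaussian decay. Using also $\|Dw\|^2=\|w\|^2+\|D_+w\|^2$, we get

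$$
\|Dw\|^2+\int(1+U)|w|^2\le C\|P_1\psi\|^2\le C\ell^{-2}|\alpha|^2 .
$$

Since $\rho\le C$, and $|D_+\psi|\le Cb$ on the squares, each remaining term of (4.2) is at most $Cb\ell^{-2}|\alpha|^2$. For $v_\alpha=T\psi+w$, the remainder $r_\alpha=X\cdot D\psi+w$ has norm at most $C|\alpha|$.

*The case $b>1$ and $\ell^2\ge C_1b$.* Take $w=0$ and $v_\alpha=T\psi$. Then (4.2) gives $Q(v_\alpha)\le Cb\ell^{-2}|\alpha|^2$. Moreover, $\|r_\alpha\|^2\le Cb|\alpha|^2\le(C/C_1)\ell^2|\alpha|^2$.

*The case $b>1$ and $\ell^2<C_1b$.* Take $v_\alpha=i\chi_\alpha\psi$. Applying (2.4) to $e^{it\chi_\alpha}\psi$ gives

$$
Q(v_\alpha)=\int\rho|\nabla\chi_\alpha|^2\le C|\alpha|^2\le CC_1b\ell^{-2}|\alpha|^2 .
$$

For large $C_1$ and $\ell_0$, Lemma 4.1 applies in each case and yields (4.1). ∎

For a smooth complex function $u$, define

$$
a=|u|,\qquad J=\operatorname{Im}(\bar uDu),\qquad q=J/a,\qquad \Psi=\min\{|1-a|,1\},
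$$

with $q=0$ where $a=0$. Then $|Du|^2=|\nabla a|^2+|q|^2$ almost everywhere. We also put

$$
e_\varepsilon=|\nabla a|^2+\varepsilon^{-2}(1-a)^2+\Psi|q|^2 .
$$

For a real vector field $Y\in L^2$, let $y^\parallel$ and $y^\perp$ be the components of its unitary Fourier transform along $k/|k|=(\cos\theta,\sin\theta)$ and $k^\perp/|k|$. Set

$$
\Gamma_Y(x,r)=\frac1{2\pi}\oint_{|y-x|=r}Y\cdot dy,\qquad I(Y)=2\int_0^1\!\!\int\Gamma_Y(x,r)^2\,dx\,\frac{dr}{r^3}.
$$

The Fourier transform of $\Gamma_Y(\cdot,r)$ has modulus $r|\mathsf J_1(r|k|)|\,|y^\perp|$, where $\mathsf J_1$ is the Bessel function. Since $\int_0^\infty\mathsf J_1(t)^2dt/t=\frac12$, Plancherel's theorem gives

$$
I(Y)=\int\big(1-W(|k|)\big)|y^\perp|^2dk,\qquad W(s)=2\int_s^\infty\mathsf J_1(t)^2\frac{dt}t\ge\frac c{1+s}. \tag{4.3}
$$

This is a planar form of the Fefferman–de la Llave decomposition [8]. We use it to prove a lower bound of the type due to Sandier and Jerrard [16, 19], in a form that retains information about frequencies.

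**Lemma 4.3.** *Let $\zeta$ be a real Lipschitz function of compact support with $|\zeta|\le1$ and $|\nabla\zeta|\le\gamma$. Let $u$ be smooth in the $\frac12$-neighborhood $O$ of its support, and let $q'$ satisfy $|q'-q|\le\Psi|q|$. For $\Lambda\ge1$, $e^{-\Lambda}\le\varepsilon\le1$ and $\beta\ge100$,*

$$
I(\zeta q')\ge\log\frac1{\beta\varepsilon}\int\zeta^2-C\int_O\big(1+\beta^{-1/2}e_\varepsilon+\gamma^2\Lambda^2|q|^2\big).
$$

*Proof.* The claim is trivial if $\beta\varepsilon\ge\frac1{10}$. Otherwise let $\beta\varepsilon\le r\le\frac1{10}$, $x\in\operatorname{supp}\zeta$, and $\delta=(\varepsilon/r)^{1/2}+r\le\frac15$. Square brackets denote averages over the circle of center $x$ and radius $r$.

The field $q^\circ=q/\max\{a,\frac12\}$ satisfies $|q^\circ|\le2|q|$ and $|q^\circ-q'|\le3\Psi|q|$. Put

$$
t=\Gamma_{q'},\qquad t^\circ=\Gamma_{q^\circ},\qquad d=t^\circ+r^2/2 .
$$

Call the circle *bad* if $a\le\frac12$ somewhere on it. On any other circle, $q^\circ=\nabla\arg u-x^\perp/2$, so $d$ is a winding number and hence an integer. We claim that

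$$
t^2\ge(1-3\delta)d-2\delta^{-1/3}|t-t^\circ|^{4/3}-2\cdot\mathbf 1_{\rm bad}. \tag{4.4}
$$

We use $|y|\le\delta+\delta^{-1/3}|y|^{4/3}$. If $d\le0$, the claim is clear. If $d\ge1$, it follows from $t^2\ge2t-1\ge d-r^2-2|t-t^\circ|$. If $0<d<1$, the circle is bad and the right side is negative.

Since $(\Psi|q|)^{4/3}=(\Psi^2)^{1/3}(\Psi|q|^2)^{2/3}\le\varepsilon^{2/3}e_\varepsilon$, we have

$$
|t-t^\circ|^{4/3}\le Cr^{4/3}\varepsilon^{2/3}[e_\varepsilon].
$$

On a bad circle the function $(1-a)_+^2$ reaches $\frac14$. Its maximum is at most its mean plus its total variation. Therefore $\mathbf 1_{\rm bad}\le Cr\varepsilon[e_\varepsilon]$ for almost every circle.

Finally, $|\Gamma_{\zeta q'}-\zeta(x)t|\le2\gamma r^2[|q|]$. We combine these estimates with (4.4) and the inequality $(A+B)^2\ge(1-\delta)A^2-B^2/\delta$. This gives

$$
\Gamma_{\zeta q'}^2\ge(1-\delta)(1-3\delta)\,\zeta(x)^2\Big(\frac{r^2}2+t^\circ\Big)-Cr^2(\varepsilon/r)^{1/2}[e_\varepsilon]-C\gamma^2r^3[|q|^2].
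$$

Since $2\pi t^\circ=\mathbf 1_{B_r}*\operatorname{curl}q^\circ$, integration by parts gives $|\int\zeta^2t^\circ dx|\le C\gamma r^2\int_O|q|$. Integrate the last display in $x$, and then against $2r^{-3}dr$ over $[\beta\varepsilon,\frac1{10}]$. The lemma follows from

$$
\int\delta\,\frac{dr}r\le C,\qquad \int(\varepsilon/r)^{1/2}\frac{dr}r\le2\beta^{-1/2},\qquad \gamma\Lambda|q|\le1+\gamma^2\Lambda^2|q|^2. \qquad∎
$$

For the rest of this subsection, $\psi$ is a ground state and

$$
b\ge b_0,\qquad \ell_0\Lambda^2\le\ell\le R/10 .
$$

In the manner of [18], we write $\psi=gu$ in $B_R$, with $g=\sqrt p$. The symbols $a,J,q,\Psi$ refer to this $u$, and $e=e_\varepsilon$ with $\varepsilon=b^{-1/2}$.

**Lemma 4.4.** *We have $|\hat\lambda-b|\le C\sqrt b$, and $a^2\le1+Cb^{-1/2}\le2$ in $B_{R/2}$. Moreover, $B_{R/2}$ contains at least $cN/\ell^2$ disjoint squares $\square$ of side $\ell$ such that*

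$$
\int_\square e\le C\ell^2,\qquad \int_\square|q|^2\le C\Lambda\ell^2,\qquad \int\zeta^2(|q|^2-\Lambda)\le C\ell^2. \tag{4.5}
$$

*The last inequality holds for all $\zeta$ supported in $\square$ with $|\zeta|\le\frac12$ and $|\nabla\zeta|\le1/\ell$.*

We call these squares *good*.

*Proof.* Let $\mathcal C=\|\nabla|\psi|\|^2+\frac b2\|\rho-p\|^2$. By (2.5) and Proposition 2.2,

$$
\mathcal C+\int_{B_R}p|q|^2\le\mathcal E(\psi)-\mathcal E_{\rm TF}\le\Lambda\int p+CN. \tag{4.6}
$$

Testing (2.2) with $\psi$ gives $\pi N(\hat\lambda-b)=\mathcal E(\psi)-\mathcal E_{\rm TF}+\frac b2\int(\rho^2-p^2)$. Hence

$$
|\hat\lambda-b|\le C\big(\Lambda+\sqrt{b\,\mathcal C/N}\big). \tag{4.7}
$$

*Step 1: the energy near the cores.* Let $n_*$ be the least integer with $4^{n_*}\ge\Lambda$, and let $\mathcal U=\{p\ge2^{-n_*-2}\}$. Choose a cutoff $0\le\xi\le1$ that equals $1$ on $\mathcal U$, is supported in $\{p\ge2^{-n_*-3}\}$, and has $|\nabla\xi|\le1$. On its support,

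$$
p|\nabla a|^2\le2|\nabla|\psi||^2+\frac{2\rho}{R^2p^2}\le2|\nabla|\psi||^2+C\rho .
$$

Testing (2.2) with $\xi\Psi\psi$ gives

$$
\int\xi\Psi|D\psi|^2=-\int|\psi|\nabla|\psi|\cdot\nabla(\xi\Psi)+\int\xi\Psi\rho\,\big(b(p-\rho)+\hat\lambda-b\big).
$$

We have $|\psi||\nabla\Psi|\le2g|\nabla a|$ and $\Psi\rho\le2|\rho-p|$. By (4.7) and $\int_{B_R}|\rho-p|\le C\sqrt{N\mathcal C/b}$, the right side is at most $C(N+\mathcal C)$. Thus

$$
\int_{\mathcal U}\tilde e\le C(N+\mathcal C),\qquad \tilde e:=p|\nabla a|^2+bp^2(1-a)^2+p\Psi|q|^2. \tag{4.8}
$$

*Step 2: a matching lower bound.* Let $\zeta_*$ be supported in $B_{R/2}$, with $|\zeta_*|\le\frac12$ and $|\nabla\zeta_*|\le1/\ell$. Put $p_*=p-\zeta_*^2$, so that $p_*\asymp p$.

For $0\le n\le n_*$, choose $\xi_n$ supported in $\{2^{-n-1}\le p\le2^{1-n}\}$ with $|\nabla\xi_n|\le C2^n/R$. We require $\sum\xi_n^2\le1$, with equality on $\{p\ge2^{-n_*}\}$. Apply Lemma 4.3 with

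$$
q'=q,\qquad \zeta=2^{(n-1)/2}\xi_n\sqrt{p_*},\qquad \varepsilon=(2^n/b)^{1/2},\qquad \gamma=C\sqrt\Lambda/\ell .
$$

The corresponding sets $O_n$ lie in $\mathcal U$, and $p\asymp2^{-n}$ on $O_n$. They therefore have bounded overlap, and $2^{-n}e_\varepsilon\le C\tilde e$ on $O_n$. Also $\gamma^2\Lambda^2\le C/\Lambda$. Since $I(Y)\le\|Y\|^2$, we get

$$
\int\xi_n^2p_*|q|^2\ge(\Lambda-n-\log\beta)\int\xi_n^2p_*-C\int_{O_n}\Big(1+\beta^{-1/2}\tilde e+\frac{p|q|^2}{\Lambda}\Big).
$$

We have $\int\xi_n^2p\le CN4^{-n}$ and $\int_{\{p<2^{-n_*}\}}p\le CN/\Lambda$. Summing over $n$ and using (4.6) and (4.8), we find

$$
\int p_*|q|^2\ge\Lambda\int p_*-CN\log\beta-C\beta^{-1/2}\mathcal C .
$$

Fix $\beta$ with $C\beta^{-1/2}\le\frac12$ and subtract this inequality from (4.6). The result is

$$
\frac12\mathcal C+\int\zeta_*^2(|q|^2-\Lambda)\le CN. \tag{4.9}
$$

*Step 3: selection of the squares.* The choice $\zeta_*=0$ gives $\mathcal C\le CN$. Then (4.7) bounds $\hat\lambda-b$, and (4.8) gives $\int_{B_{R/2}}e\le CN$.

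A grid of side $\ell$ has at least $cN/\ell^2$ squares inside $B_{R/2}$. For each of them, take the supremum over $\zeta$ of the last integral in (4.5). These suprema are nonnegative. Their sum is at most $CN$, by (4.9) applied to sums of functions with disjoint supports. Markov's inequality and (4.6) now give (4.5) for at least half of the squares.

*Step 4: the pointwise bound.* Put $h=\rho+U-\hat\lambda/b$. By (2.2), $\Delta h\ge2b\rho h$. In $B_{3R/4}$ we have $U<\hat\lambda/b$, so $\Delta h\ge2bh^2$ wherever $h>0$ in this disk. For $x_0\in B_{R/2}$, compare $h$ on the unit disk about $x_0$ with the supersolution $12b^{-1}(1-|x-x_0|^2)^{-2}$. This gives $h(x_0)\le12/b$, and hence $\rho\le p+Cb^{-1/2}$ in $B_{R/2}$. ∎

Fix a good square. Call a real function $\zeta$ *admissible* if it is supported in the concentric square of side $\ell/2$ and $|\zeta|+\ell|\nabla\zeta|\le C$. The next lemma says that the current $J$ is homogeneous and isotropic, up to an error without a logarithm.

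**Lemma 4.5.** *Let $\zeta_1,\zeta_2$ be admissible and $Y_l=\zeta_lJ$. Then*

$$
\int\frac{|\widehat Y_1|^2}{1+|k|}\,dk+\int|y_1^\parallel|\,|\widehat Y_2|\,dk\le C\ell^2. \tag{4.10}
$$

*If $f(\theta)$ is a real trigonometric polynomial in $2\theta$ of degree at most two, with $|f|\le1$ and mean $\langle f\rangle$, then*

$$
\operatorname{Re}\int f(\theta)\,y_1^\perp\overline{y_2^\perp}\,dk=\Lambda\langle f\rangle\int\zeta_1\zeta_2+O(\ell^2). \tag{4.11}
$$

*Proof.* Let $\zeta$ be admissible and $Y=\zeta J$. Since $a\le2$, we have $|J-q|=\Psi|q|$ and $\big||J|^2-|q|^2\big|\le3e$. By (4.5) and Lemma 4.3 with $q'=J$, $\varepsilon=b^{-1/2}$ and $\beta=100$,

$$
\Lambda\int\zeta^2-C\ell^2\le I(Y)\le\int|y^\perp|^2\le\|Y\|^2\le\Lambda\int\zeta^2+C\ell^2. \tag{4.12}
$$

Together with (4.3), this bounds the first term of (4.10).

Equation (2.2) implies $\operatorname{div}(pJ)=0$. Hence $\operatorname{div}Y_1=pJ\cdot\nabla(\zeta_1/p)$ has norm at most $C\sqrt\Lambda$. The region $|k|\ge1$ thus contributes at most $\|\operatorname{div}Y_1\|\,\|Y_2\|\le C\Lambda\ell\le C\ell^2$ to the second term of (4.10). The region $|k|\le1$ is controlled by the first bound, applied to $Y_1$ and $Y_2$.

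For (4.11), let $\Phi$ be the symmetric matrix with eigenvalue $\sqrt2$ in the direction $\theta_0$ and $1/\sqrt2$ in the orthogonal direction. Since $\det\Phi=1$, we have $D(u\circ\Phi)=\Phi\,(Du)\circ\Phi$. Apply Lemma 4.3 to $u\circ\Phi$ and $\zeta\circ\Phi$. The error terms change by bounded factors, and the transformed field has curl $(\operatorname{curl}Y)\circ\Phi$. By (4.3),

$$
\mathcal R(\theta_0):=\int\frac{|k|^2}{|\Phi k|^2}|y^\perp|^2dk\ge\Lambda\int\zeta^2-C\ell^2 .
$$

The multiplier is a Poisson kernel:

$$
\frac{|k|^2}{|\Phi k|^2}=\frac4{5+3\cos2(\theta-\theta_0)}=\sum_{n\in\mathbb Z}\Big(-\frac13\Big)^{|n|}e^{2in(\theta-\theta_0)} .
$$

So $\mathcal R-\Lambda\int\zeta^2+C\ell^2$ is a nonnegative function of $\theta_0$, and its mean is $O(\ell^2)$ by (4.12). The Fourier coefficients of a nonnegative function are bounded by its mean. Hence $\int e^{2in\theta}|y^\perp|^2dk=O(\ell^2)$ for $n=1,2$. With (4.12), this proves (4.11) for $\zeta_1=\zeta_2$. The general case follows by polarization. ∎

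We now compute second variations along deformations of the plane, a device used for Ginzburg–Landau vortices in [20]. Put $s=a^2$. For variations of $u$ supported in $\square$,

$$
\mathcal F(gu)=\text{const}+\int_\square p|Du|^2+\int_\square\Big(\frac b2p^2(s-1)^2+\big((b-\hat\lambda)p-g\Delta g\big)(s-1)\Big). \tag{4.13}
$$

Let $\chi$ be the bump function of $\square$. Suppose that $s$ is transported by the flow of $\nabla^\perp\chi$ or of $\nabla\chi$. After a change of variables, each time derivative of the last integral falls on the smooth coefficients and the Jacobian, and gains a factor $\ell^{-2}$. The second derivative of that integral is therefore bounded by

$$
C\ell^{-4}\int_\square\big(b(s-1)^2+\sqrt b\,|s-1|\big)\le C\ell^{-2}. \tag{4.14}
$$

We also use the tensor

$$
\mathcal T=\operatorname{Re}(Du\otimes\overline{Du})=\nabla a\otimes\nabla a+q\otimes q=J\otimes J+O(e).
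$$

**Lemma 4.6.** *On each good square there is a real $\vartheta\in C_c^\infty(\square)$ with $\|\vartheta\|\le C\sqrt\Lambda/\ell$ such that $v=gTu+i\vartheta\psi$ satisfies*

$$
Q(v)\le C\ell^{-2},\qquad \|v-i\chi\psi\|\le C\sqrt\Lambda .
$$

*These functions span a space $\mathcal W$ satisfying (4.1) with $\hat\kappa=1$.*

*Proof.* Let $G$ be a symmetric matrix field. By (2.6), along the group $e^{tT}$,

$$
\frac d{dt}\int G:\mathcal T=\int G':\mathcal T,\qquad G'=-X\cdot\nabla G+GM+M^TG .
$$

Take $G=pI$ and put $S=M+M^T$, which is trace free. Then

$$
G'=pS-(X\cdot\nabla p)I,\qquad \int\operatorname{tr}G''=\int p\operatorname{tr}S^2 .
$$

The entries of $\ell^2gS$ and of $\ell^4G''$ are admissible. Apply (2.4), (4.13) and (4.14) to the curve $g\,e^{tT}(e^{it\vartheta}u)$. This gives

$$
Q(v)=\frac12\int G''J\cdot J+2\int G'J\cdot\nabla\vartheta+\int\rho|\nabla\vartheta|^2+O(\ell^{-2}). \tag{4.15}
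$$

*The cost of the shear.* By Plancherel's theorem and Lemma 4.5,

$$
\int\zeta_1\zeta_2J_lJ_{l'}=\frac\Lambda2\delta_{ll'}\int\zeta_1\zeta_2+O(\ell^2).
$$

Let $\zeta_1$ be an entry of $\ell^4G''$, and let $\zeta_2$ be an admissible cutoff equal to $1$ on the support of $\chi$. We obtain

$$
\frac12\int G''J\cdot J=\frac\Lambda4\int p\operatorname{tr}S^2+O(\ell^{-2}). \tag{4.16}
$$

*The gain from the phase.* Put $Z=gSJ$, so that $\|Z\|\le C\sqrt\Lambda/\ell$. Now define $\zeta_1,\zeta_2$ by

$$
\ell^2gS=\begin{pmatrix}\zeta_1&\zeta_2\\ \zeta_2&-\zeta_1\end{pmatrix}.
$$

With $Y_l=\zeta_lJ$, the longitudinal component of $\widehat Z$ is given by

$$
\ell^2z^\parallel=y_2^\perp\cos2\theta-y_1^\perp\sin2\theta+y_1^\parallel\cos2\theta+y_2^\parallel\sin2\theta .
$$

In $\int|z^\parallel|^2$, we bound all terms containing some $y_l^\parallel$ by (4.10) and evaluate the others by (4.11). Thus

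$$
\int|z^\parallel|^2=\frac{\Lambda}{2\ell^4}\int(\zeta_1^2+\zeta_2^2)+O(\ell^{-2})=\frac\Lambda4\int p\operatorname{tr}S^2+O(\ell^{-2}). \tag{4.17}
$$

Let $\varphi$ be a smooth radial probability density supported in $B_1$, and let $\widehat\varphi$ be the multiplier of convolution with $\varphi$. Put $\mathcal N=\frac1{2\pi}\log|x|$. The kernel $\mathcal N-\varphi*\mathcal N$ vanishes outside $B_1$. Hence

$$
h=(\mathcal N-\varphi*\mathcal N)*\operatorname{div}Z
$$

belongs to $C_c^\infty(\square)$. Its gradient has Fourier transform $(1-\widehat\varphi)z^\parallel k/|k|$, and $\|h\|+\|\nabla h\|\le C\|Z\|$. By (4.10),

$$
-2\int Z\cdot\nabla h+\|\nabla h\|^2=-\int(1-\widehat\varphi^{\,2})|z^\parallel|^2=-\int|z^\parallel|^2+O(\ell^{-2}). \tag{4.18}
$$

Set $\vartheta=-h/g$. The sum of the second and third terms of (4.15) exceeds the left side of (4.18) by at most three errors.

- Replacing $\rho$ by $p$ costs at most $Cb^{-1/2}\|Z\|^2$, by Lemma 4.4.
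- Replacing $g\nabla\vartheta$ by $-\nabla h$ costs at most $C\|Z\|^2/R$.
- Since $\operatorname{div}(pJ)=0$, the scalar part of $G'$ contributes $2\int\vartheta\,pJ\cdot\nabla(X\cdot\nabla p/p)=O(\Lambda\ell^{-3})$.

Each error is $O(\ell^{-2})$. The logarithmic terms in (4.16) and (4.17) now cancel, and $Q(v)\le C\ell^{-2}$.

Finally, $v-i\chi\psi=gX\cdot Du+i\vartheta\psi$ has norm at most $C\sqrt\Lambda\le C\ell/\ell_0$. Also $\int\chi^2\rho\ge c\ell^2$, because $\int_\square(1-a)^2\le C\ell^2/b$. Different squares give disjoint supports, so Lemma 4.1 yields (4.1). ∎

The last lemma provides a direction that is symplectically conjugate to the shear.

**Lemma 4.7.** *On a good square, let $v$ be as in Lemma 4.6 and let $w=g\nabla\chi\cdot Du$. Then $Q(w)\le C$ and $(v,iw)\ge c$.*

*Proof.* Put $T'=\nabla\chi\cdot D$ and $B=\nabla^2\chi$. Then $[D,T']=BD+iX$. Along $e^{tT'}u$, with $\partial=\partial_t-\nabla\chi\cdot\nabla$, we therefore have

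$$
\partial s=0,\qquad \partial J=BJ+sX,\qquad \partial\mathcal T=B\mathcal T+\mathcal TB+X\otimes J+J\otimes X .
$$

Differentiate $\int p\operatorname{tr}\mathcal T$ twice and integrate the transport terms by parts. With (2.4) and (4.14), this gives

$$
Q(w)\le C\int_\square\big(\ell^{-4}|Du|^2+\ell^{-3}|J|+\ell^{-2}s\big)+C\ell^{-2}\le C .
$$

The identity $2\operatorname{Im}(\overline{D_1u}\,D_2u)=s+\operatorname{curl}J$ gives

$$
2(v,iw)=\int p|\nabla\chi|^2(s+\operatorname{curl}J)+\int p(\chi+\vartheta)\nabla\chi\cdot\nabla s .
$$

The main term is $\int p|\nabla\chi|^2\ge c$. We integrate by parts in the terms containing $\operatorname{curl}J$ and $\chi\nabla\chi\cdot\nabla(s-1)$. The remainder is then at most

$$
C\ell^{-2}\int_\square|s-1|+C\ell^{-3}\int_\square|J|+C\ell^{-1}\|\vartheta\|\,\|\nabla a\|_{L^2(\square)}\le C\big(b^{-1/2}+\sqrt\Lambda/\ell\big).
$$

This is small when $b_0$ and $\ell_0$ are large. ∎

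### 4.3 Proof of main results

Choose $\ell^2=c_1N/j$. We take $c_1$ so small that $\ell\le R/10$ and the dimension in (4.1) is at least $2j+2$. We then take $c_0$ so small that $\ell\ge\ell_0$ under (A1), and $\ell\ge\ell_0\log^2(\mathrm e+b)$ under (A2).

Under (A2) with $b\ge b_0$, we use Lemma 4.6. In all other cases we use Lemma 4.2, noting that $b\le b_0\min\{b,1\}$ when $b\le b_0$. In every case, (4.1) holds with $\hat\kappa=\kappa/\Omega$. Let

$$
\mathcal W_0=\Big\{v\in\mathcal W:\int\bar\psi v=0\Big\},\qquad \dim\mathcal W_0\ge2j .
$$

For $v\in\mathcal W_0$, both $v$ and $iv$ are tangent vectors. Hence

$$
0\le Q(v)\le C\hat\kappa(j/N)^2\|v\|^2,\qquad Q(iv)\asymp b\|v\|^2. \tag{4.19}
$$

*Proof of Theorem 4.1.* Apply the min–max principle to $\mathcal W_0$ and multiply by $\Omega$. ∎

*Proof of Theorem 4.2.* We use the rescaled variables, in which $\mathbb A$ is divided by $\Omega$. Write $\underline v=(v,\bar v)$. For $z=\underline v+i\underline w$,

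$$
\langle z,\mathbb Az\rangle=2Q(v)+2Q(w),\qquad \|z\|^2=2\|v\|^2+2\|w\|^2,\qquad \langle z,\sigma z\rangle=4(v,iw). \tag{4.20}
$$

Also $\underline{iv}=i\sigma\underline v$. By (4.19), every $z$ in the complex span of $\{\underline v:v\in\mathcal W_0\}$ satisfies

$$
\langle z,\mathbb Az\rangle\le C\hat\kappa(j/N)^2\|z\|^2,\qquad \langle\sigma z,\mathbb A\sigma z\rangle\le Cb\|z\|^2 .
$$

This span lies in $\mathbb Y$. It is invariant under $(z_1,z_2)\mapsto(\bar z_2,\bar z_1)$, which reverses the sign of $\langle z,\sigma z\rangle$. It therefore contains a subspace of dimension $j$ on which $\langle z,\sigma z\rangle\ge0$. For $z$ in that subspace and $t>0$, the vector $z'=z+t\sigma z$ satisfies

$$
\langle z',\sigma z'\rangle\ge2t\|z\|^2,\qquad \langle z',\mathbb Az'\rangle\le C\big(\hat\kappa(j/N)^2+t^2b\big)\|z\|^2 .
$$

The second inequality uses $\mathbb A\ge0$ on $\mathbb Y$. Choosing $t=\sqrt{\hat\kappa/b}\,j/N$ in (2.1) gives $\omega_j\le C\sqrt{\kappa m}\,j/N$.

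It remains to prove $\omega_j\le C\Omega\sqrt{j/N}$ under (A2). For $b\le b_0$, this follows from the bound just proved. For $b\ge b_0$, take $z=\underline v+i\ell^{-1}\underline w$ on each good square, with $v,w$ from Lemmas 4.6 and 4.7. By (4.20),

$$
\langle z,\mathbb Az\rangle\le C\ell^{-2},\qquad \langle z,\sigma z\rangle\ge c\ell^{-1}.
$$

These vectors have disjoint supports. On their span, $\sigma$ is thus positive definite and the quotient in (2.1) is at most $C/\ell$. Intersecting the span with $\mathbb Y$ removes at most two dimensions. Hence $\omega_j\le C\Omega/\ell\le C\Omega\sqrt{j/N}$. ∎

*Proof of Theorem 4.3.* We return to the original variables. A subspace of codimension less than $j$ contains a nonzero $v\in\mathcal W_0$, and $\langle\mathcal Av,v\rangle\le C\kappa(j/N)^2\|v\|^2$. If $\mathcal P$ is complex-linear, (4.19) gives

$$
L\|v\|_{\mathcal P}^2=L\|iv\|_{\mathcal P}^2\ge\langle\mathcal A(iv),iv\rangle\ge cm\|v\|^2 .
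$$

If $\mathcal P=\mathcal A+\sigma_0$, then $L=1$ because $\mathcal A$ is unbounded, and $\|v\|_{\mathcal P}^2\ge\sigma_0\|v\|^2$. This proves item 1.

The operator $\mathcal G$ is self-adjoint in the $\mathcal P$ inner product, with spectrum in $[0,L]$. Suppose that $f(0)=1$ and $|f'|\le\beta/L$ on $[0,L]$. Then $f(t)\ge1-\beta t/L$ there, so item 1 gives

$$
\langle\mathcal Pf(\mathcal G)v,v\rangle\ge(1-\beta\delta_j)\|v\|_{\mathcal P}^2 .
$$

For $f(t)=\prod_{k<n}(1-\tau_kt)$ we may take $\beta=2n$. In item 3, the Markov brothers' inequality allows $\beta=2n^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## 5. Comparison with numerical data

The experiment of [10] uses $\Omega=0.9$ and $\eta=500$. Then $N\approx52$, $m\approx5.5$ and $\kappa=0.9$. The following values are computed from Tables 1 and 2 of that paper.

| Quantity | Value from [10] | Scale in Section 4 |
|---|---|---|
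| $\lambda_3-\lambda$ | $2.1\times10^{-4}$ | $\kappa/N^2\approx3.3\times10^{-4}$ |
| $\mu/L$ for $\mathcal P=\mathcal H_\phi$ | $1.9\times10^{-5}$ | $\kappa/(mN^2)\approx6.0\times10^{-5}$ |

The two other complex-linear preconditioners tested there have smaller ratios, $1.3\times10^{-6}$ and $6.8\times10^{-6}$. Our constants are not explicit, so this comparison illustrates the scales and does not test the theorems.

## 6. Conclusion

For the planar harmonic trap and the mode ranges in (A1) and (A2), we have bounded the low spectrum of the Hessian and of the Bogoliubov–de Gennes system from above. For ground states, the bounds have the orders predicted by vortex lattice elasticity, with no logarithmic loss and no assumption on the arrangement of the vortices. The conditioning of the P-RG must therefore deteriorate as the number of vortices grows, whichever complex-linear metric is chosen.

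Matching lower bounds are not proved here. A positive lower bound on $\lambda_3-\lambda$ would include the Morse–Bott property for the harmonic trap, which our arguments neither use nor establish.

## Appendix A. Proof of Proposition 2.1

If $\int\bar\psi v=0$, stability gives

$$
0\le\tfrac12\big(Q(v)+Q(iv)\big)=\int|Dv|^2+(bU+2b\rho-\hat\lambda)|v|^2 .
$$

Let $n=\lceil N\rceil$ and consider the complex span of $z^ke^{-|z|^2/4}$, $0\le k\le n$. On this space $\|Dv\|=\|v\|$ and $\int U|v|^2\le\frac{n+1}N\|v\|^2\le2\|v\|^2$. Every complex orthonormal family in it satisfies $\sum|v_k|^2\le\frac1{2\pi}$.

Sum the stability inequality over $n$ such functions orthogonal to $\psi$. We get $n(\hat\lambda-1)\le2bn+bN$, so $\hat\lambda\le1+3b$. The first three assertions now follow from

$$
\pi N(\hat\lambda-1)=\|D_+\psi\|^2+b\int(U+\rho)\rho .
$$

At a maximum of $\rho$, equation (2.2) gives $b\rho\le\hat\lambda$. Thus $\rho\le4$ if $b\ge1$.

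Now let $b\le1$. The bound $\rho\le C$ is then an analogue of an estimate of Fournais and Helffer [11], and we give a direct proof. Put

$$
h=D_+\psi,\qquad \mathcal V=b(U+\rho)+1-\hat\lambda,\qquad U_1=U+3 .
$$

Then $D_+^*h=-\mathcal V\psi$. Since $\mathcal K^*D_+^*=I$,

$$
|h|\le b\,K*\big((U_1+\rho)|\psi|\big). \tag{A.1}
$$

Let $\varpi=e^{-\delta|x-x_0|}$ with $0<\delta\le1$. Testing the equation with $\varpi\psi$ gives $\int\varpi\mathcal V\rho\le\delta\int\varpi|h||\psi|$. Since $\mathcal V\ge b(U_1+\rho-6)$,

$$
\int\varpi(U_1+\rho)\rho\le6\int\varpi\rho+\delta\iint\varpi(x)K(x-y)|\psi(x)|\,\big((U_1+\rho)|\psi|\big)(y)\,dx\,dy .
$$

Between $x$ and $y$, each of $\varpi$ and $U_1$ changes by a factor of at most $e^{|x-y|}$. Moreover,

$$
|\psi(x)||\psi(y)|\le\rho(x)+\rho(y),\qquad |\psi(x)||\psi(y)|^3\le\rho(x)^2+\rho(y)^2 .
$$

The double integral is therefore at most $C\int\varpi(U_1+\rho)\rho$. For a small absolute $\delta$, we obtain $\int\varpi\rho^2\le12\int\varpi\rho$. The Cauchy–Schwarz inequality then gives $\int\varpi\rho^2\le C$.

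By Kato's inequality, $-\Delta|\psi|\le4|\psi|$. The local maximum estimate for subsolutions gives $\rho(x_0)\le C$. Inserting this into (A.1) yields $|h|\le Cb$ in $B_{5R}$. ∎

## Appendix B. Proof of Proposition 2.2

We use a vortex lattice trial state, as in [5]. Let $\sigma_{\rm W}$ be the Weierstrass sigma function of the lattice $\sqrt{2\pi}\,\mathbb Z^2$, and let $d(x)$ be the distance to that lattice. The function $\Theta=\sigma_{\rm W}(z)e^{-|z|^2/4}$ has periodic modulus and simple zeros at the lattice points. By the Cauchy–Riemann equations,

$$
\nabla\arg\Theta-x^\perp/2=\nabla^\perp\log|\Theta| .
$$

This field is periodic and has modulus at most $1/d+C$. For $u_0=\min\{1,\sqrt b\,d\}\,\Theta/|\Theta|$, the function $|Du_0|^2$ is therefore periodic with mean at most $\Lambda+C$.

Let $g_0=\min\{\sqrt p,\sqrt b\,p\}$. Then $\|\nabla g_0\|^2\le C\Lambda\le CN$. For $y$ in a period cell, put

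$$
f_y(x)=g_0(x)\,e^{iy^\perp\cdot x/2}\,u_0(x-y).
$$

The cross term in $|Df_y|^2$ is $g_0\nabla g_0\cdot\nabla|u_0|^2(x-y)$, whose average over $y$ is zero. Hence some $y$ satisfies $\|Df_y\|^2\le\Lambda\int p+CN$.

We have $|f_y|^2\le p$, with equality outside a set of area at most $CN/b$. Normalizing the mass to $\pi N$ multiplies $f_y$ by $1+O(1/b)$. The normalized function $f$ vanishes outside $B_R$ and satisfies

$$
\|Df\|^2\le\Lambda\int p+CN,\qquad b\big\||f|^2-p\big\|^2\le CN .
$$

The claim follows from (2.5) applied to $f$. ∎
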